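# A Short Proof of Policy Improvement with Noisy Preferences, and Its Exact Scope

Claude

*Autonomous unpublished manuscript*

## Abstract

Nishimori, Zhang, Lodkaew and Sugiyama state that minimizing a symmetric loss on noisy preferences improves a reference policy. Their argument is that calibrated losses give rank-preserving rewards, and that such rewards improve the policy. The second implication is true, and we prove it at full strength from one identity. The first implication and the final guarantee are false as stated, as we show by examples with three and two actions. We therefore prove a corrected guarantee, which covers the sigmoid and ramp losses used by their method. The proof adds a large multiple of the true reward to a candidate reward and compares the two risks. It takes less than a page and uses no outside result. We also show that, under mild regularity of the loss, the added hypotheses are necessary for a guarantee that holds for all preferences.

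## 1 Introduction

Learning from preferences turns comparisons between actions into a policy. Reinforcement learning from human feedback (RLHF) first fits a reward [13], whereas offline preference optimization expresses the reward through the policy itself [14]. In both cases we want the result to beat the reference policy even when some comparisons are mislabeled.

Nishimori et al. [12] propose Symmetric Preference Optimization (SymPO) for this purpose. Their analysis has three main statements:

- **Their Theorem 1.** A rank-preserving reward improves the policy.
- **Their Theorem 2.** The risk minimizer of any classification-calibrated loss is rank-preserving.
- **Their Corollary 1, the main guarantee.** Minimizing a symmetric loss improves the policy under label noise, including asymmetric noise.

**The last two statements are false, so they cannot be proved at full strength.** Their Theorem 2 fails for the logistic loss with clean labels. Their Corollary 1 fails for the ramp loss with Bradley–Terry preferences (Sec. 5). All references to [12] concern the arXiv text of May 2025. We have not checked the text of the later journal version.

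Two changes repair the guarantee. The loss must be calibrated and *saturating*, meaning that an infinitely large correct margin is optimal. The noise must be symmetric, unless each pair is equally likely to be shown in either order. The proof then has three steps:

1. Noise preserves the majority winner of each pair (Sec. 3).
2. A reward that misorders a pair is beaten by adding a large multiple of the true reward (Sec. 4.2).
3. The gain of the resulting policy is a sum of positive terms (Sec. 4.1).

This route dispenses with the two flipping lemmas of [12], the corrected loss of [11], the robustness theorem of [16], and the surrogate-risk theorem of [2]. It also treats RLHF and the offline setting together.

**Related Work.** The gap between calibration and ranking is well known. Duchi et al. [4] showed that convex pairwise losses can be inconsistent for acyclic preferences. Gao and Zhou [5] showed that calibration does not imply consistency for the area under the ROC curve (AUC). Charoenphakdee et al. [3, Prop. 10 and Thm. 11] exhibited this gap for symmetric losses and gave a monotonicity condition for AUC consistency. That is the closest positive result, but it concerns bipartite ranking, whereas we allow arbitrary weights and win probabilities on the pairs.

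In alignment, Siththaranjan et al. [15] showed that logistic reward modeling ranks by Borda count, and our Example 1 is an instance of this fact. Ge et al. [6] proved failures of majority consistency for linear rewards. An et al. [1] and Wills et al. [17] also distinguish calibration on a single pair from optimization over score differences.

Our argument has direct antecedents. Lanctot et al. [9] observed that raising the rating of a Condorcet winner lowers the sigmoid risk, and our shift applies this idea to all levels of the ranking at once. The identity behind Theorem 1 is the classical one for Chebyshev's sum inequality [8]. That inequality is already invoked, in covariance form, for the offline case in [12, App. C.3]. The affine effect of label noise is standard [7, 11]. The cancellation of position bias under random presentation is also known (see, e.g., [18]), and symmetrizing preference noise is mentioned in [10].

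**Contributions.** 1) We give a short, self-contained proof of robust policy improvement in corrected form, including Theorem 1 of [12] at full strength. 2) We refute Theorem 2 and Corollary 1 of [12] as stated. 3) We characterize the regular losses and the noise settings for which the guarantee holds.

## 2 Preliminaries

Sec. 2.1 describes how a reward determines a policy. Sec. 2.2 describes the risk used to learn the reward. The setting is that of [12].

### 2.1 Rewards and Policies

Let $\mathcal A$ be a finite set of actions, $u=r_{\rm true}$ the true reward, and $\pi_{\rm ref}$ a reference policy of full support. Fix $\beta>0$. For any reward $r:\mathcal A\to\mathbb R$, write $r_{ab}=r(a)-r(b)$ and

$$
\pi_r(a)=\frac{\pi_{\rm ref}(a)\,e^{r(a)/\beta}}{Z},\qquad Z=\sum_b\pi_{\rm ref}(b)\,e^{r(b)/\beta}.
$$

**RLHF.** The objective $\mathbb E_\pi[r]-\beta\,\mathrm{KL}(\pi,\pi_{\rm ref})$ equals $\beta\log Z-\beta\,\mathrm{KL}(\pi,\pi_r)$. Its unique maximizer is therefore $\pi_r$.

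**Offline Preference Optimization.** A policy $\pi$ of full support is scored through its implicit reward $r^\pi_{\rm imp}=\beta\log(\pi/\pi_{\rm ref})$. Substitution gives

$$
\pi_{r^\pi_{\rm imp}}=\pi,\qquad r^{\pi_r}_{\rm imp}=r-\beta\log Z. \tag{1}
$$

### 2.2 The Classification Risk

An ordered pair $(a,b)$ is drawn with probability $p(a,b)$. Its label is $y=+1$ with probability $\eta(a,b)=1-\eta(b,a)$, and $y=-1$ otherwise. The Bradley–Terry (BT) model is the case $\eta(a,b)=\sigma(u_{ab})$, where $\sigma(z)=1/(1+e^{-z})$. The risk of $r$ under a loss $\ell:\mathbb R\to\mathbb R$ is $R_\ell(r)=\mathbb E[\ell(y\,r_{ab})]$.

For a number $\eta\in[0,1]$, put

$$
C_\eta(z)=\eta\,\ell(z)+(1-\eta)\,\ell(-z),\qquad H(\eta)=\inf_{z}C_\eta(z),\qquad H^-(\eta)=\inf_{z\le0}C_\eta(z).
$$

The loss is *classification-calibrated*, or simply *calibrated*, if $H^-(\eta)>H(\eta)$ for all $\eta\in(\frac12,1]$ [2]. It is *symmetric* if $\ell(z)+\ell(-z)$ equals a constant $K$.

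## 3 Noisy Labels and Pairwise Majorities

This section writes the noisy risk with one term for each unordered pair. The observed label $\tilde y$ flips $y=+1$ with probability $\varepsilon_{\rm p}$ and $y=-1$ with probability $\varepsilon_{\rm n}$. Both rates lie in $[0,\frac12)$ and do not depend on the pair. Let

$$
\tilde R_\ell(r)=\mathbb E[\ell(\tilde y\,r_{ab})],\qquad \tilde R^*_\ell=\inf_r\tilde R_\ell(r).
$$

Clean labels are the case $\varepsilon_{\rm p}=\varepsilon_{\rm n}=0$.

**Lemma 1 (Pairwise form of the noisy risk).** Suppose that $w(a,b):=p(a,b)+p(b,a)>0$ for all $a\ne b$. Let $\theta(a,b)$ be the probability that $a$ is recorded as the winner, given that $\{a,b\}$ is compared. Then

$$
\tilde R_\ell(r)=\text{const}+\sum_{\{a,b\}:\,a\neq b}w(a,b)\,C_{\theta(a,b)}(r_{ab}), \tag{2}
$$

where each pair may be oriented either way, and

$$
2\theta(a,b)-1=(1-\varepsilon_{\rm p}-\varepsilon_{\rm n})\bigl(2\eta(a,b)-1\bigr)+(\varepsilon_{\rm n}-\varepsilon_{\rm p})\,\frac{p(a,b)-p(b,a)}{w(a,b)}. \tag{3}
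$$

The proof is in App. A.1. The last term of (3) is a position bias. It vanishes on all pairs exactly in the following case.

**Definition 1 (Balanced noise).** The noise is *balanced* if $\varepsilon_{\rm p}=\varepsilon_{\rm n}$, or if $p(a,b)=p(b,a)$ for all $a,b$.

For example, any two rates are allowed when the actions are drawn independently from one distribution, or are shuffled before annotation.

## 4 Theoretical Analysis

Sec. 4.1 passes from rank preservation to policy improvement. Sec. 4.2 obtains rank preservation from risk minimization. Sec. 4.3 shows that the added hypotheses are needed. Throughout, let

$$
P=\{(a,b):u(a)>u(b)\}.
$$

**Definition 2 (Improvement and rank preservation).** A policy $\pi$ *improves* on $\pi_{\rm ref}$ if $\mathbb E_\pi[u]>\mathbb E_{\pi_{\rm ref}}[u]$. A reward $r$ is *rank-preserving* if $r_{ab}>0$ for all $(a,b)\in P$.

**Assumptions.** We use the three assumptions of [12].

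1. $\eta(a,b)>\frac12$ if and only if $(a,b)\in P$.
2. $p(a,b)>0$ for all $a,b$.
3. $u$ is not constant, and $\pi_{\rm ref}$ has full support.

### 4.1 From Rank Preservation to Policy Improvement

**Theorem 1 (Policy improvement; Theorem 1 of [12]).** Under Assumption 3, if $r$ is rank-preserving, then $\pi_r$ improves on $\pi_{\rm ref}$.

The proof is in App. A.2. By (1), the theorem also covers every policy whose implicit reward is rank-preserving.

### 4.2 From the Loss to Rank Preservation

Calibration describes the best margin for one pair in isolation. The margins of a reward satisfy $r_{ac}=r_{ab}+r_{bc}$, so they may be unable to take their best values together. This conflict disappears when an infinite margin is optimal.

**Definition 3 (Saturating loss).** A loss is *saturating* if $\lim_{z\to\infty}C_\eta(z)=H(\eta)>-\infty$ for all $\eta\in(\frac12,1]$.

For a symmetric loss we have $C_\eta=(1-\eta)K+(2\eta-1)\ell$. Such a loss is therefore calibrated and saturating exactly when

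$$
-\infty<\lim_{z\to\infty}\ell(z)=\inf_z\ell(z)<\inf_{z\le0}\ell(z).
$$

This holds for every bounded, nonincreasing, nonconstant symmetric loss. In particular, it holds for the sigmoid and ramp losses.

**Theorem 2 (Rank preservation).** Let $\ell$ be calibrated and saturating. Suppose that Assumption 2 holds and that

$$
\theta(a,b)>\tfrac12\quad\text{for all }(a,b)\in P. \tag{M}
$$

Then $\tilde R^*_\ell$ is finite, and there is $\delta>0$ such that every $r$ with $\tilde R_\ell(r)<\tilde R^*_\ell+\delta$ is rank-preserving.

Combining the two theorems gives the main guarantee.

**Corollary 1 (Robust policy improvement).** Let Assumptions 1–3 hold, and let $\ell$ be calibrated and saturating. Suppose that the noise is balanced, or more generally that (M) holds. Then there is $\delta>0$ such that the following policies improve on $\pi_{\rm ref}$:

1. $\pi_r$, whenever $\tilde R_\ell(r)<\tilde R^*_\ell+\delta$ (RLHF);
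2. $\pi$, whenever $\tilde R_\ell(r^\pi_{\rm imp})<\inf_{\pi'}\tilde R_\ell(r^{\pi'}_{\rm imp})+\delta$ (offline preference optimization).

This includes every exact minimizer and all late terms of every minimizing sequence. The latter case matters for the sigmoid loss, whose infimum is not attained.

**Proof Idea for Theorem 2.** Replace $r$ by $r+tu$ and let $t\to\infty$. Pairs tied under $u$ are unaffected, while all other pairs approach their individual optima simultaneously. By calibration, a pair that $r$ misorders gains a definite amount. App. A.3 gives the proof.

**Remark 1 (Another reading of Theorem 2 of [12]).** One could take the optimal risk to be the infimum over all functions $g(a,b)$, and assume that it is finite and approached by reward differences. With clean labels and Assumptions 1–2, the conclusion then holds for *every* calibrated loss, by the same proof (App. A.3). This extra assumption holds for the logistic loss under the BT model, but it does not follow from Assumptions 1–3.

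### 4.3 Necessity of the Hypotheses

Say that *the guarantee holds* on an instance if, whenever $\tilde R_\ell(r_n)\to\tilde R^*_\ell$, the policy $\pi_{r_n}$ improves on $\pi_{\rm ref}$ for all large $n$. Call $\ell$ *regular* if it is continuous and each $C_\eta$ with $\eta>\frac12$ has a limit in $[-\infty,\infty]$ as $z\to\infty$.

**Theorem 3 (Scope of the guarantee).**

(a) Let $\ell$ be regular. The guarantee holds on all noise-free instances satisfying Assumptions 1–3 if and only if $\ell$ is calibrated and saturating.

(b) Let $\ell$ be continuous, calibrated and saturating. Fix a set of at least two actions, a positive $p$, and the noise rates. The guarantee holds for all $(u,\eta,\pi_{\rm ref})$ satisfying Assumptions 1 and 3 if and only if the noise is balanced.

The proof is in App. A.4, and Corollary 1 does not depend on it. Table 1 applies part (a) to the seven losses listed in [12], all of which are regular and calibrated.

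**Table 1.** Which losses give the guarantee.

| Loss | Symmetric | $\lim_{z\to\infty}C_\eta(z)$ for $\frac12<\eta<1$ | Guarantee |
|---|---|---|---|
| Logistic, hinge, squared, exponential | No | $+\infty$ | No |
| Unhinged, $1-z$ | Yes | $-\infty$ | No |
| Sigmoid, $\sigma(-z)$ | Yes | $1-\eta=H(\eta)$ | Yes |
| Ramp, $\max(0,\min(1,\frac{1-z}2))$ | Yes | $1-\eta=H(\eta)$ | Yes |

## 5 Counterexamples

Both examples below satisfy Assumptions 1–3 and have exact risk minimizers.

### 5.1 Calibration Alone

**Example 1.** Take three actions with $u=(2,1,0)$, uniform $p$, clean labels, and

$$
\eta(1,2)=\eta(1,3)=0.6,\qquad\eta(2,3)=0.9.
$$

Use the logistic loss $\ell(z)=\log(1+e^{-z})$. Each term of (2) tends to infinity with $|r_{ab}|$, so a minimizer $r$ exists. Since $C_\eta'(z)=\sigma(z)-\eta$, stationarity gives

$$
\sum_{b\in\mathcal A}\sigma\bigl(r(a)-r(b)\bigr)=\sum_{b\in\mathcal A}\eta(a,b)\quad\text{for every }a.
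$$

The right side is $1.7$ for $a=1$ and $1.8$ for $a=2$. The function $x\mapsto\sum_b\sigma(x-r(b))$ is increasing, so $r(2)>r(1)$. This refutes Theorem 2 of [12].

The proof in [12] applies the surrogate-risk theorem of [2] to the infimum over reward differences. That theorem requires the infimum over all functions of the pair.

### 5.2 Asymmetric Noise

**Example 2.** Take two actions under the BT model with $u=(\log\frac32,0)$, so that $\eta(1,2)=0.6$. Let $p(1,2)=0.7$, and let the other three entries of $p$ be $0.1$. Set $\varepsilon_{\rm p}=0.4$ and $\varepsilon_{\rm n}=0$. By (3),

$$
2\theta(1,2)-1=0.6\cdot0.2-0.4\cdot0.75=-0.18.
$$

For every symmetric loss, (2) gives

$$
R_\ell(r)=\text{const}+0.16\,\ell(r_{12}),\qquad\tilde R_\ell(r)=\text{const}-0.144\,\ell(r_{12}).
$$

The two risks order rewards in opposite ways, which refutes the noise-invariance claim in Proposition 1 of [12]. For the ramp loss, the noisy minimizers are exactly the rewards with $r_{12}\le-1$. Each moves probability from action 1 to action 2, and so makes the policy strictly worse. By (1), this refutes both parts of Corollary 1 of [12].

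The argument in [12] swaps the two actions at random after the noise has acted. This equalizes the *average* error rates of the two labels, but the rates then depend on the input. Here a true win of action 1 is flipped with probability $0.35$, and a true win of action 2 with probability $0.05$.

## 6 Concluding Remarks

Under balanced noise, SymPO with the sigmoid or ramp loss does improve the reference policy. The reason is that noise preserves pairwise majorities, and these losses let all pairs approach their optima together. Symmetry is used only to check that a given loss is calibrated and saturating.

**Limitations and Future Work.** As in [12], we consider population risks, finitely many actions and unrestricted rewards. The comparison with $r+tu$ need not be available in a bounded or parametric reward class. Theorem 3 concerns guarantees that are uniform over preferences, so other losses can still succeed on narrower families such as the BT model.

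## Appendix A: Proofs

Apps. A.1–A.3 contain the entire proof of the guarantee. App. A.4 proves the converse.

### A.1 The Noisy Risk

**Proof of Lemma 1.** Pairs $(a,a)$ contribute a constant to the risk. Given that $\{a,b\}$ is compared, let $s=\tilde y$ if the order is $(a,b)$, and $s=-\tilde y$ otherwise. The loss is $\ell(s\,r_{ab})$ and $\Pr(s=1)=\theta(a,b)$, which gives (2). For (3), compute $\mathbb E[s]$ by averaging over the two orders, using

$$
\mathbb E[\tilde y\mid a,b,y]=(1-\varepsilon_{\rm p}-\varepsilon_{\rm n})\,y+\varepsilon_{\rm n}-\varepsilon_{\rm p}.\qquad\blacksquare
$$

### A.2 Policy Improvement

**Proof of Theorem 1.** Grouping $(a,b)$ with $(b,a)$ gives

$$
\mathbb E_{\pi_r}[u]-\mathbb E_{\pi_{\rm ref}}[u]
=\sum_{a,b}\pi_r(a)\pi_{\rm ref}(b)\,u_{ab}
=\frac1Z\sum_{(a,b)\in P}\pi_{\rm ref}(a)\pi_{\rm ref}(b)\,u_{ab}\bigl(e^{r(a)/\beta}-e^{r(b)/\beta}\bigr). \tag{4}
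$$

The last sum is nonempty, and each of its terms is positive. ∎

### A.3 Rank Preservation

**Proof of Theorem 2.** The infimum is finite because $\ell=C_1\ge H(1)>-\infty$. Replace $r$ by $r+tu$ in (2) and let $t\to\infty$. Terms with $u(a)=u(b)$ do not change. By (M) and saturation, the term of $(a,b)\in P$ tends to $w(a,b)H(\theta(a,b))$. Since $\tilde R^*_\ell\le\tilde R_\ell(r+tu)$, we obtain

$$
\tilde R_\ell(r)-\tilde R^*_\ell\ \ge\sum_{(a,b)\in P}w(a,b)\Bigl[C_{\theta(a,b)}(r_{ab})-H(\theta(a,b))\Bigr]. \tag{5}
$$

Every term is nonnegative. A term with $r_{ab}\le0$ is at least $w(a,b)[H^-(\theta(a,b))-H(\theta(a,b))]$, which is positive by calibration. Take $\delta>0$ no larger than any of these finitely many numbers. ∎

**Proof of Corollary 1.** For balanced noise, (3) and Assumption 1 give (M). Theorems 2 and 1 then give part 1. The risk ignores additive constants, so by (1) the infimum over policies equals $\tilde R^*_\ell$. Part 2 is therefore part 1 with $r=r^\pi_{\rm imp}$. ∎

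**Proof of Remark 1.** The infimum over all $g$ is $\sum_{a,b}p(a,b)H(\eta(a,b))$. Subtract it from $R_\ell(r)$ term by term, discard the nonnegative terms of tied pairs, and group $(a,b)$ with $(b,a)$. This gives (5) with $\theta=\eta$. The argument after (5) uses only calibration. ∎

### A.4 Necessity

We first turn a misordered pair into a worse policy.

**Lemma 2 (Reversing the best two actions).** Suppose that $u(a)>u(b)\ge u(c)$ for all $c\ne a$, and let $\gamma>0$. There is a reference policy of full support such that $\mathbb E_{\pi_r}[u]<\mathbb E_{\pi_{\rm ref}}[u]$ whenever $r_{ba}\ge\gamma$.

*Proof.* Give $a$ and $b$ equal reference mass. Then $\pi_r(a)\le\sigma(-\gamma/\beta)<\frac12$, so

$$
\mathbb E_{\pi_r}[u]\le u(b)+\sigma(-\gamma/\beta)\,u_{ab}.
$$

By making the reference mass of any remaining actions small, we bring $\mathbb E_{\pi_{\rm ref}}[u]$ arbitrarily close to the larger number $u(b)+\frac12u_{ab}$. ∎

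We also need a margin bound. Suppose that $\ell$ is continuous and $H^-(\eta)>H(\eta)>-\infty$. For $0<\kappa<H^-(\eta)-H(\eta)$, continuity at $0$ gives $\gamma>0$ such that

$$
C_\eta(z)<H(\eta)+\kappa\quad\Longrightarrow\quad z\ge\gamma. \tag{6}
$$

**Proof of Theorem 3(a).** Sufficiency is Corollary 1. For necessity, fix $\eta\in(\frac12,1]$ at which calibration or saturation fails, and let $L=\lim_{z\to\infty}C_\eta(z)$. In each instance below, the true rewards are distinct and the better action of every pair wins with probability $\eta$. Any positive weights $w$ can be realized, up to a common factor, by a positive $p$.

*Case 1: $H^-(\eta)=H(\eta)$.* Take two actions with $u(1)>u(2)$. There is a minimizing sequence with $r_{12}\le0$ throughout. By (4), none of its policies improves on $\pi_{\rm ref}$.

*Case 2: $L=-\infty$.* Take $u=(2,1,0)$ and $r_n=(0,1,-n)$. The risk tends to $-\infty$, so this sequence is minimizing. Lemma 2 applies with $\gamma=1$.

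*Case 3: $H^-(\eta)>H(\eta)$ and $L>-\infty$.* The function $C_\eta$ is bounded below on both half-lines, so $H(\eta)$ is finite. Since saturation fails, $L>H(\eta)$. Put $D=C_\eta-H(\eta)\ge0$. By (6) and $L>H(\eta)$, there are $\kappa,\gamma,M>0$ such that

$$
D(z)<\kappa\quad\Longrightarrow\quad\gamma\le z\le M.
$$

By continuity and compactness, $D$ vanishes at some point $z_0$.

Choose an integer $k$ with $k\gamma\ge M+\gamma$. Take actions $0,\dots,k+1$ with $u(j)=j$. Give weight $1$ to the pair $(k+1,0)$ and to the pairs $(j,j-1)$ for $1\le j\le k$. Give weight $\tau>0$ to all other pairs. The risk is an increasing affine function of

$$
F(r)=\sum_{i>j}w(i,j)\,D(r_{ij}).
$$

The reward with $r(j)=jz_0$ for $j\le k$ and $r(k+1)=z_0$ makes all terms of weight $1$ vanish. We can therefore fix $\tau$ so small that $\inf F<\kappa$.

If $F(r)<\kappa$, each margin of weight $1$ lies in $[\gamma,M]$, and so

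$$
r(k)-r(0)\ \ge\ k\gamma\ \ge\ M+\gamma\ \ge\ r(k+1)-r(0)+\gamma.
$$

Thus every minimizing sequence eventually reverses the best two actions by at least $\gamma$. Lemma 2 completes the proof. ∎

**Proof of Theorem 3(b).** Sufficiency is Corollary 1. Suppose that the noise is not balanced. The last term of (3) is antisymmetric and not identically zero, so it is negative for some pair $(a,b)$.

Use the BT model with $u(a)=s$, $u(b)=0$, and values $-T,-2T,\dots$ on any other actions. For small $s>0$, (3) gives $\theta(a,b)<\frac12$. On every other pair in $P$,

$$
2\theta-1\ \ge\ (1-\varepsilon_{\rm p}-\varepsilon_{\rm n})\bigl(2\sigma(T)-1\bigr)-|\varepsilon_{\rm n}-\varepsilon_{\rm p}|.
$$

As $T\to\infty$, the right side tends to $1-2\max(\varepsilon_{\rm p},\varepsilon_{\rm n})>0$. Fix $T$ so that it is positive.

Now (M) holds for the reward $u'$ obtained from $u$ by exchanging its values at $a$ and $b$. Inequality (5), applied with $u'$, shows that $C_{\theta(b,a)}(r_{ba})\to H(\theta(b,a))$ along every minimizing sequence. By (6), eventually $r_{ba}\ge\gamma$ for a fixed $\gamma>0$. Lemma 2, applied to $u$, gives a reference policy for which all these policies are strictly worse. ∎
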